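# Cycle Spinning in ℓ¹-Analysis Minimization: When Does Redundancy Pay?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many Gaussian measurements the ℓ¹-analysis basis pursuit needs to recover a fixed signal when its objective is the average ℓ¹-norm over all periodic shifts of the full-depth Haar basis. For a fixed non-constant image that is constant on the cells of a rectangular grid and sampled at $n$ pixels, the sample complexity has exact order $n^{1/4}\log n$. The bound of Genzel, Kutyniok, and März has order $n^{1/2}\log n$ on these images, as does the average sample complexity of the individual bases. For piecewise constant images with rectifiable edges, one oblique Lipschitz edge makes their bound sharp in order. For every one-dimensional signal with $s$ jumps, we determine the sample complexity up to constant factors and an additive term $s\log(en/s)$. It is governed by nearby wavelet coefficients of opposite sign. Well-spread jumps need only $O(s\log(en/s))$ measurements, while an explicit spike train needs order $s\log^2(en/s)$ or more under every weighting of the scales.

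## 1 Introduction

Compressed sensing [CRT06, Don06] aims to recover a structured vector $x\in\mathbb R^n$ from observations $y=Ax$, where $A$ has $m\ll n$ rows. If the structure becomes visible only after a transform $\Psi$, a standard method is the *analysis basis pursuit*

$$\min_{x'\in\mathbb R^n}\|\Psi x'\|_1\quad\text{subject to}\quad Ax'=y. \tag{BP}$$

For standard Gaussian $A$, recovery changes from unlikely to likely as $m$ passes a threshold $\delta(\Psi,x)$, the *sample complexity* [ALMT14]. Genzel, Kutyniok, and März [GKM21] bounded this threshold by an explicit function $\mathcal M(\Psi,x)$ of the Gram matrix of $\Psi$ and the signs of $\Psi x$.

### 1.1 Does Redundancy Change the Order of the Sampling Rate?

The leading example of [GKM21] is the undecimated Haar frame. For the *blocks* signal with $n=256$ and six levels, their Table 2 reports $\delta=114$ for the orthonormal basis. For the redundant operator $\Psi_{\texttt{irdwt}}$, it reports $\delta=84$ and $\mathcal M=100$. The objective of this operator averages the ℓ¹-norms over all shifted Haar bases, a variational form of *cycle spinning* [CD95]. These numbers raise three questions.

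- **(Q1)** *Redundancy.* Can averaging over shifts gain more than a constant factor?
- **(Q2)** *Accuracy.* How far can $\mathcal M$ be improved for this operator, and when is it already of the right order? Such conditions are asked for in [GKM21, Sec. 5.2].
- **(Q3)** *Weights.* What can be gained by optimizing the weights of the scales, as proposed in [GKM21, App. C]?

### 1.2 Main Contributions and Overview

We address these questions for the full-depth transform. The table lists orders of magnitude, where $\delta_{\rm onb}$ is the average sample complexity of the shifted bases. In the last two rows, the image is fixed and $n\to\infty$.

| Signal | $\delta$ | $\mathcal M$ and $\delta_{\rm onb}$ |
|---|---|---|
| Binary, $s$ jumps, gaps $\ge n/(2s)$, $n/s$ large | $s\log(en/s)$ | $s\log^2(en/s)$ |
| Spike train of Theorem 2.4 | $s\log^2(en/s)$ | $s\log^2(en/s)$ |
| Block image | $n^{1/4}\log n$ | $n^{1/2}\log n$ |
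| Cartoon with an oblique edge | $n^{1/2}\log n$ | $n^{1/2}\log n$ |

The dual vector behind $\mathcal M$ has mean zero on the vanishing coefficients. Our upper bounds instead extend the signs of $\Psi x$ slowly into that region, so that neighboring atoms cancel. Our lower bounds show where this cancellation must fail.

Section 2 states the theorems and Section 3 gives applications. Sections 4 and 5 discuss earlier work and limitations. The proofs are in Section 6 and the appendix.

### 1.3 General Notation

We write $\|\cdot\|$ for the Euclidean norm, $1_I$ for an indicator vector, and $g$ for a standard Gaussian vector. Set $\operatorname{clip}(u;\theta)=\operatorname{sign}(u)\min\{|u|,\theta\}$. The relations $\lesssim$ and $\asymp$ hide numerical constants, which in statements about images may depend on the underlying function $F$. The function

$$\Gamma_M(\nu)=\nu\log(eM/\nu)\quad(0<\nu\le M),\qquad \Gamma_M(\nu)=M\quad(\nu>M)$$

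is concave in $\nu$ and non-decreasing in both arguments.

## 2 Main Results

### 2.1 Model Setup and Notation

Signals live on $\mathbb Z_N$ or $\mathbb Z_N^2$ with $N=2^J$, so that $n=N$ or $n=N^2$. For a *scale* $a\in\{1,2,4,\dots,N/2\}$ and $k\in\mathbb Z_N$, let

$$h_{a,k}=(2a)^{-1/2}\big(1_{[k,k+a)}-1_{[k-a,k)}\big),\qquad \phi_{a,k}=(2a)^{-1/2}1_{[k-a,k+a)}.$$

**Definition 2.1 (Cycle-spinning Haar frame).** In one dimension, $\Psi$ has the rows $\psi_{a,k}=(2a)^{-1}h_{a,k}$. In two dimensions, its rows are

$$\psi^1_{a,k}=\frac{h_{a,k_1}\otimes\phi_{a,k_2}}{(2a)^2},\qquad \psi^2_{a,k}=\frac{\phi_{a,k_1}\otimes h_{a,k_2}}{(2a)^2},\qquad \psi^3_{a,k}=\frac{h_{a,k_1}\otimes h_{a,k_2}}{(2a)^2}.$$

In both cases we add the constant row $\psi_0=n^{-1/2}\mathbf 1$. Blocks of rows are denoted by $\Psi_a$ and $\Psi_a^i$.

This is $\Psi_{\texttt{irdwt}}$ at full depth with its parallel constant rows merged, which affects neither $\delta$ nor $\mathcal M$. If $H_t$ runs through the $n$ shifts of the orthonormal Haar basis, then $\|\Psi x\|_1=\frac1n\sum_t\|H_tx\|_1$.

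Let $\mathcal D$ be the descent cone of $\|\Psi\cdot\|_1$ at $x\ne0$, and put

$$\delta(\Psi,x)=\mathbb E\Big(\sup_{h\in\mathcal D,\ \|h\|\le1}\langle g,h\rangle\Big)^2,\qquad \delta_{\rm onb}(x)=\frac1n\sum_t\delta(H_t,x).$$

By [ALMT14, Thm. 7.1], $x$ is the unique solution of (BP) with probability at least $1-\varepsilon_u$ if $m\ge\delta+u$, and at most $\varepsilon_u$ if $m\le\delta-u$. Here $\varepsilon_u=4\exp(-u^2/(8\delta+8u))$.

Let $\sigma=\operatorname{sign}(\Psi x)$ and $\Lambda=\{i:\sigma_i=0\}$. The parameters of [GKM21] are

$$S^\sigma=\|\Psi^{\mathsf T}\sigma\|^2,\qquad L=\sum_{i,j\in\Lambda}\frac{\langle\psi_i,\psi_j\rangle^2}{\|\psi_i\|\|\psi_j\|},\qquad \bar L=\sum_{i\in\Lambda}\|\psi_i\|.$$

Their Theorem 6.8, combined with [ALMT14, Prop. 10.2], gives $\delta\le\mathcal M+1$. Here $\mathcal M=n$ if $\Lambda=\emptyset$, and otherwise

$$\mathcal M(\Psi,x)=n-\frac{\bar L^2}{L}\Big(1-\varphi\Big(\frac{S^\sigma}{L}\Big)\Big),\qquad \varphi(\rho)=\min_{\tau\ge0}\big\{\rho\tau^2+\mathbb E(|g_1|-\tau)_+^2\big\}.$$

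Differentiating in $\tau$ shows that $1-\varphi$ is the function $\Phi$ of their Definition 2.4.

### 2.2 Sign Conflicts and One-Dimensional Signals

**Definition 2.2.** The *mean sparsity* of $x$ is $S(x)=\frac1n\sum_t\|H_tx\|_0$. In one dimension, write $\sigma_a(k)=\operatorname{sign}\langle\psi_{a,k},x\rangle$ and define the *conflict number*

$$Z(x)=\sum_a a^{-2}\,\#\big\{(k,j)\in\mathbb Z_n\times\mathbb Z:\ |j|\le2a,\ \sigma_a(k)\sigma_a(k+j)=-1\big\}.$$

An isolated jump contributes about one to $S$ at each scale and nothing to $Z$. An isolated spike contributes about one to both.

**Theorem 2.3 (All one-dimensional signals).** *Let $x\in\mathbb R^{\mathbb Z_n}$ have exactly $s\ge2$ jumps, and put $\lambda=\log(en/s)$. Then $Z\lesssim S\lesssim s\lambda$, and*

$$\delta(\Psi,x)+s\lambda\asymp(s+Z)\lambda,\qquad \mathcal M(\Psi,x)+s\lambda\asymp\delta_{\rm onb}(x)\asymp S\lambda .$$

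No separation of the jumps is assumed. In words:

> *Above the level $s\log(en/s)$, the bases and the bound $\mathcal M$ pay for all non-zero coefficients. The frame pays only for sign conflicts.*

### 2.3 A Lower Bound for All Weights

Let $\Psi^\alpha$ arise from the one-dimensional frame by multiplying each block $\Psi_a$ by $\alpha_a\ge0$ and $\psi_0$ by $\alpha_0\ge0$, where $\alpha\ne0$.

**Theorem 2.4 (Spike trains).** *Let $s$ be a power of two with $2\le s\le n/2$, and let $P=2n/s$. The signal $x=\mathbf 1+\sum_{i=0}^{s/2-1}2^i\,1_{\{iP\}}$ has $s$ jumps and satisfies*

$$\delta(\Psi^\alpha,x)\gtrsim s\log^2(en/s)\qquad\text{for every }\alpha .$$

By Theorem 2.3, unit weights achieve this order for all signals with $s$ jumps. Optimizing the weights therefore improves the worst-case rate by at most a constant factor.

### 2.4 Images

**Model 2.5.** Let $x_t=F(t/N)$ for a fixed bounded function $F$ on the torus $[0,1)^2$.

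1. $F$ is a *cartoon* if it is locally constant outside finitely many rectifiable curves.
2. $F$ is a *block image* if it is non-constant and there is a finite partition of $[0,1)$ into half-open intervals $[y,y')$ such that $F$ is constant on every product of two of them.
3. A cartoon has an *oblique edge* if, possibly after exchanging coordinates, $F=c_0+c_1 1_{\{y_1\ge\zeta(y_2)\}}$ on an open rectangle $V_1\times V_2$. Here $c_1\neq0$, and $\zeta:V_2\to V_1$ is Lipschitz and non-constant.

**Theorem 2.6 (Block images and oblique edges).** *For all sufficiently large $n$, with constants depending on $F$:*

*(a) If $F$ is a block image, then $\delta(\Psi,x)\asymp n^{1/4}\log n$.*

*(b) If $F$ is a cartoon with an oblique edge, then $\delta(\Psi,x)\asymp n^{1/2}\log n$.*

*In both cases, $\mathcal M(\Psi,x)\asymp\delta_{\rm onb}(x)\asymp n^{1/2}\log n$.*

Thus $\mathcal M$ can be improved by a factor of exact order $n^{1/4}$ in case (a), and only by a constant factor in case (b).

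## 3 Applications and Examples

### 3.1 Well-Spread Jumps

For a signal whose $s$ constant pieces have lengths $G_1,\dots,G_s$, put $I(x)=\frac1s\sum_j\log_+\frac{n}{sG_j}$ and $\lambda=\log(en/s)$.

**Corollary 3.1.** *There is a numerical constant $C$ such that the following statements hold.*

1. *Always $\delta(\Psi,x)\lesssim(1+I(x))s\lambda$. If $\lambda\ge C(1+I(x))$, then $\mathcal M(\Psi,x)\asymp\delta_{\rm onb}(x)\asymp s\lambda^2$.*
2. *If the jump set is a uniformly random $s$-subset of $\mathbb Z_n$, then $\mathbb E\,\delta(\Psi,x)\lesssim s\lambda$, however the heights are chosen.*
3. *If $x$ takes values in $\{0,1\}$ and all $G_j\ge n/(2s)$, then $\delta(\Psi,x)\asymp s\lambda$.*

### 3.2 A Single Square

The polynomial gain persists even against the best shift.

**Corollary 3.2.** *For $F=1_{[0,1/3)^2}$ and large $n$,*

$$\delta(\Psi,x)\asymp n^{1/4}\log n,\qquad \min_t\delta(H_t,x)\asymp n^{1/2}\log n .$$

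## 4 Related Literature

### 4.1 Redundant Frames and Sums of Norms

The guarantees of [CENR11, KR15] depend on the number of non-zero analysis coefficients, which is of order $n$ for the square above. The closest earlier result for our operator is the bound $\mathcal M$ of [GKM21], and we use its device of clipping Gaussian coefficients. Shift-invariant Haar penalties also appear in [VPDF13], and their finest scale is related to total variation in [KBU12]. We know of no earlier matching bounds on their Gaussian sample complexity.

Oymak et al. [OJFEH15] showed that combining norms often cannot beat the best single norm in order. For the square, their lower bound has order $\min_t\|H_tx\|_1^2/\|x\|^2\lesssim\log^2n$, so it does not conflict with Corollary 3.2. An almost logarithmic gain for the pair of time and frequency bases was found in [OH12].

### 4.2 Total Variation

In one dimension, total variation minimization needs about $\sqrt{sn}$ measurements in the worst case [CX15]. For gaps of at least $\Delta n/s$, the rate $\Delta^{-1}s\log^2n$ is proved in [GMS22]. The tangent cone estimates of [GLCS20] give $s\log(en/s)$ under a minimum length condition. For the Haar frame, Corollary 3.1 depends on $\Delta$ only through $\log(e/\Delta)$. Interpolating the signs of jumps in a dual vector is an established idea in this literature, see also [DHL17]. Here it has to be done at all scales and for arbitrarily clustered jumps.

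The exponent $1/4$ was found by Chatterjee and Goswami [CG21] for two-dimensional total variation at images made of rectangles, with a polylogarithmic gap between their bounds. They observed the exponent $1/2$ numerically for a diagonal edge. Our lower bound for block images adapts their idea of perturbing an edge along short segments. Theorem 2.6 concerns a different, multiscale objective and has no logarithmic gap.

## 5 Discussion and Outlook

Regarding (Q1) and (Q2), cycle spinning gains a logarithm for well-spread jumps and a power of $n$ for block images. The bound $\mathcal M$ detects neither gain, but it is sharp in order for spike trains and oblique edges. Theorem 2.4 answers (Q3) for the one-dimensional worst case.

Our upper bounds need the full depth, and the constants are not optimized. They therefore do not predict the numerical values in Subsection 1.1. Two problems remain open: removing the additive term $s\lambda$ from Theorem 2.3, and treating wavelets with more vanishing moments.

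## 6 Proofs of Main Results

### 6.1 Two General Estimates

Let $f=\|\Psi\cdot\|_1$ and $W=\{w:\|w\|_\infty\le1,\ w_i=\sigma_i\text{ for }i\notin\Lambda\}$. Then $\partial f(x)=\Psi^{\mathsf T}W$ and $\mathcal D=\{h:f'(x;h)\le0\}$, where

$$f'(x;h)=\max_{z\in\partial f(x)}\langle z,h\rangle=\langle\Psi^{\mathsf T}\sigma,h\rangle+\|\Psi_\Lambda h\|_1 .$$

By polarity, every $\tau>0$ satisfies

$$\delta\le\mathbb E\min_{w\in\tau W}\|g-\Psi^{\mathsf T}w\|^2. \tag{6.1}$$

Put $S_*=\min_{z\in\partial f(x)}\|z\|^2$. Since $\langle z,x\rangle=f(x)$ for all subgradients, $f(x)^2/\|x\|^2\le S_*\le S^\sigma$.

**Lemma 6.1.** *Let $\Psi$ be any matrix with $\Psi x\ne0$, let $e_1,\dots,e_M$ be orthonormal, and let $\beta\ge0$. Assume either (i) $f'(x;e_i)\le\beta$ for all $i$, or (ii) $\|\Psi_\Lambda e_i\|_1\le\beta$ for all $i$. If $\nu,B\ge1$ and $\nu\beta^2\le BS_*$, then $\delta\gtrsim\Gamma_M(\nu)/B$.*

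*Proof.* We may assume that $\nu\le M$ is an integer. If $z_*$ is the shortest subgradient, then $h_0=-z_*/\|z_*\|$ satisfies $f'(x;h_0)\le-\sqrt{S_*}$. Form $\nu$ disjoint groups of $\lfloor M/\nu\rfloor$ indices.

In case (i), select from each group the $e_i$ maximizing $\langle g,e_i\rangle$, provided that this maximum is positive. In case (ii), select the maximizer among the vectors $\pm e_i$. Let $y$ be $\nu^{-1/2}$ times the sum of the selected vectors. The usual bound for Gaussian maxima gives $\mathbb E\langle g,y\rangle\gtrsim\Gamma_M(\nu)^{1/2}$.

In case (ii), replace $y$ by zero if $\langle\Psi^{\mathsf T}\sigma,y\rangle>0$. By the symmetry $g\mapsto-g$, this loses at most half of the expectation. In both cases we now have $\|y\|\le1$ and $f'(x;y)\le\beta\sqrt\nu$. Hence $h=\frac12(h_0+y/\sqrt B)$ lies in $\mathcal D$ and has norm at most one, so $\sqrt\delta\ge\mathbb E\langle g,h\rangle$. ∎

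For the frames of Definition 2.1, $\|\Psi1_{\{t\}}\|_1\lesssim1$. Taking the standard basis in Lemma 6.1 gives

$$1\le\nu\lesssim S_*\quad\Longrightarrow\quad\delta\gtrsim\Gamma_n(\nu). \tag{6.2}$$

The index $i$ occurs in a fraction $\|\psi_i\|$ of the shifted bases. Therefore $S=\sum_{i\notin\Lambda}\|\psi_i\|$, and

$$\sum_i\frac{\psi_i\psi_i^{\mathsf T}}{\|\psi_i\|}=\mathrm{Id},\qquad\text{which implies}\qquad\|\Psi^{\mathsf T}w\|^2\le\sum_i\|\psi_i\|w_i^2. \tag{6.3}$$

In particular, $S^\sigma\le S\le n$.

**Lemma 6.2.** *For the frames of Definition 2.1, $\Gamma_n(S^\sigma)\lesssim\mathcal M\lesssim\Gamma_n(S)$.*

*Proof.* The case $\Lambda=\emptyset$ is clear. The bounds $e^{-\tau^2}\lesssim\mathbb E(|g_1|-\tau)_+^2\le e^{-\tau^2/2}$ give $n\varphi(\nu/n)\asymp\Gamma_n(\nu)$.

The matrix $Q=\sum_{i\in\Lambda}\psi_i\psi_i^{\mathsf T}/\|\psi_i\|$ satisfies $0\preceq Q\preceq\mathrm{Id}$, $\operatorname{tr}Q=\bar L=n-S$, and $\operatorname{tr}Q^2=L$. Thus $\bar L^2/n\le L\le\bar L\le n$, which gives $\mathcal M\ge n\varphi(S^\sigma/n)$. If $S\le n/2$, it also gives $\mathcal M\le S+n\varphi(4S/n)$. Otherwise use $\mathcal M\le n$. ∎

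We also use the classical estimate $\delta(H_t,x)\asymp\Gamma_n(\|H_tx\|_0)$, which follows from the same two arguments.

### 6.2 Proof of Theorem 2.3 (One-Dimensional Signals)

The finest scale gives $S\ge s/2$. Scale $a$ has at most $\min\{2as,n\}$ non-zero coefficients, so $S\lesssim s\lambda$. Similarly, $\|H_tx\|_0\lesssim s\lambda$ for every $t$. Each non-zero coefficient at scale $a$ contributes $1/(2a)$ to $S$ and at most $5/a$ to $Z$. Hence $Z\le10S$.

#### Step 1: Clusters of jumps

Extend all sequences periodically to $\mathbb Z$. Let $(Dy)_t=y_t-y_{t-1}$, $\mu=Dx$, and $X=\operatorname{supp}\mu$. A *gap* is the interval between consecutive points of $X$. Positions, gaps, and the clusters below are counted modulo $n$. With the probability kernel $T_a(t)=(a-|t|)_+/a^2$ and $\gamma=2^{-3/2}$, summation by parts gives

$$\Psi_ay=\gamma\sqrt a\;T_a*Dy,\qquad\Psi_a^{\mathsf T}w=\gamma\sqrt a\;D^{\mathsf T}(T_a*w). \tag{6.4}$$

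For an integer $K\ge13$, call $(a,k)$ *$K$-crowded* if $X\cap[k-Ka,k+Ka]$ has diameter at least $a/K$. This diameter is the total length of the gaps inside the window. A gap of length $G$ lies in at most $2Ka$ windows, and in none unless $a\ge G/(2K)$. Hence

$$\sum_{(a,k)\ K\text{-crowded}}\frac1a\le K\sum_{\text{gaps}}\ \sum_{a\ge G/(2K)}\frac{2KG}{a}\le8K^3s. \tag{6.5}$$

A *cluster* is a non-empty finite set $C\subset X$ whose diameter $d$ is smaller than $R=\operatorname{dist}(C,X\setminus C)$. Note that $R\le n$. A cluster with several points is determined by any one of its longest gaps, since it is the maximal surrounding run of gaps that are no longer. So there are at most $2s$ clusters.

When discussing a cluster, we put the origin at $\min C$ and set $M_0=\sum_{t\in C}\mu_t$ and $M_1=\sum_{t\in C}t\mu_t$. For $|j|\le R-b$,

$$b^2(T_b*\mu)(j)=\begin{cases}(b-|j|)M_0+\operatorname{sign}(j)M_1,& d<|j|<b-d,\\ 0,&|j|\ge b+d.\end{cases} \tag{6.6}$$

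The $O(d+1)$ positions not covered by these two cases are called *exceptional* at scale $b$.

Suppose that $\sigma_a(k)\ne0$ and $(a,k)$ is not $K$-crowded. Then $C=X\cap[k-Ka,k+Ka]$ is a cluster contained in $(k-2a,k+2a)$, with $d<a/K$ and $R\ge(K-2)a$. We say that $(a,k)$ *belongs to* $C$. Over the exceptional positions belonging to one cluster, the sum of $1/a$ is at most $\sum_{a>d}O((d+1)/a)=O(1)$.

#### Step 2: Extending the signs

Put $x(u)=x_{\lfloor u\rfloor}$ for real $u$. Let $\operatorname{sgn}$ be the sign function with the convention $\operatorname{sgn}0=1$, and define

$$\chi(y,r)=\frac1{r^2}\int_{y+2r}^{y+3r}\int_{y-3r}^{y-2r}\operatorname{sgn}\big(x(u)-x(u')\big)\,du'\,du .$$

This function has local Lipschitz constant $O(1/r)$. It is constant near $(y,r)$ unless some $t\in X$ satisfies $2r\le|t-y|\le3r$. With $\tau=\sqrt{2\lambda}$ and $\rho(y)=\operatorname{dist}(y,X)$, set

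$$r_a=\max\{a,\rho\},\quad\eta_a(y)=\chi(y,r_a(y)),\quad\theta_a=\min\{\tau,\log(r_a/a)\},\quad\omega_a=(\tau-\theta_a)\eta_a .$$

Let $\omega$ collect the values $\omega_a(k)$, with entry zero at the constant row. By (6.4),

$$|(\Psi^{\mathsf T}\omega)_k|\le\sum_a\sqrt a\ \operatorname*{ess\,sup}_{|y-k|\le a}|\omega_a'(y)| .$$

Fix $(a,k)$ and let $b\ge a$ be the scale with $b\le r_a(k)<2b$. For $|y-k|\le a$ we have $b/2\le r_a(y)\le4b$. If $\eta_a'(y)\ne0$, there is one jump within distance $r_a(y)$ of $y$ and another at a distance between $2r_a(y)$ and $3r_a(y)$. In that case $(b,k)$ is $13$-crowded. So $|\omega_a'(y)|\lesssim\tau/b$ always, and $|\omega_a'(y)|\lesssim1/b$ if $(b,k)$ is not $13$-crowded. Summing over $a$ gives

$$|(\Psi^{\mathsf T}\omega)_k|\lesssim(1+\rho(k))^{-1/2}+\tau\sum_{b:\ (b,k)\ 13\text{-crowded}}b^{-1/2}.$$

The last sum is comparable to its largest term. Also $\sum_k(1+\rho(k))^{-1}\lesssim\sum_{\rm gaps}\log(eG)\le s\lambda$ by concavity. With (6.5), we obtain

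$$\|\Psi^{\mathsf T}\omega\|^2\lesssim s\lambda. \tag{6.7}$$

#### Step 3: The upper bound on $\delta$

If $\sigma_a(k)\ne0$, then $r_a(k)=a$ and $\theta_a(k)=0$. Let $E$ be the set of such positions with $\eta_a(k)\ne\sigma_a(k)$. We claim that

$$\sum_{(a,k)\in E}1/a\lesssim s+Z. \tag{6.8}$$

Apply Step 1 with $K=13$. Crowded and exceptional positions contribute $O(s)$. Any other $(a,k)\in E$ belongs to a cluster and satisfies $d<|k|<a-d$ and $\eta_a(k)=\operatorname{sgn}M_0$. By (6.6), the mismatch forces $\eta_a(k)\operatorname{sign}(k)M_1<0$.

Consequently, $\sigma_a(j)=-\sigma_a(k)$ for all $j$ on the other side of the origin with $d<|j|<a-d$. As $a\ge2$ and $d<a/13$, there are at least $a/3$ such $j$. So $(a,k)$ contributes at least $1/(3a)$ to $Z$, which proves (6.8).

Let $\xi_i=\langle\psi_i,g\rangle/\|\psi_i\|$, so that $g=\Psi^{\mathsf T}\xi$ by (6.3). Set $w_i=\tau\sigma_i$ on the support of $\sigma$ and at the constant row. Elsewhere set

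$$w_{a,k}=\omega_a(k)+\operatorname{clip}(\xi_{a,k};\theta_a(k)).$$

Then $w\in\tau W$. Apply (6.3) to $\xi-w+\omega$ and use (6.1), (6.7), and (6.8):

$$\delta\lesssim s\lambda+\tau^2(s+Z)+\sum_{a,k}a^{-1}e^{-\theta_a(k)^2/2}.$$

We have $e^{-\theta_a^2/2}\le s/n+e^2(a/r_a)^2$ and $\sum_aa/r_a^2\lesssim(1+\rho)^{-1}$. The last sum is therefore $O(s\lambda)$, and $\delta\lesssim(s+Z)\lambda$.

#### Step 4: Counting spikes and steps

Let $K$ be a large numerical power of four, to be fixed in Step 5. A pair $(C,a)$ of a cluster and a scale is *isolated* if $K(d+1)\le a\le R/K$. An isolated pair is a *spike* if $|M_1|>Ka|M_0|$, and a *step* if $K|M_1|<a|M_0|$. Denote their numbers by $N_{\rm sp}$ and $N_{\rm st}$. We claim that

$$Z\lesssim s+N_{\rm sp},\qquad S\lesssim s+N_{\rm sp}+N_{\rm st}. \tag{6.9}$$

Apply Step 1 with $2K$. Crowded and exceptional positions contribute $O(s)$ to both $Z$ and $S$. By (6.6), this also disposes of clusters with $M_0=M_1=0$. For every other cluster, the positions belonging to it contribute $O(1)$ per scale, and all but $O(1)$ of these scales are spikes or steps. This proves the bound on $S$.

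At a step, (6.6) shows that only $O(d+1+|M_1/M_0|)$ positions in $[-4a,4a]$ carry the sign opposite to $M_0$. The step therefore contributes $O((d+1+|M_1/M_0|)/a)$ to $Z$. Over the steps of one cluster, this geometric series is $O(1)$. This proves (6.9).

#### Step 5: Testing subgradients

For $w:\mathbb Z\to[-1,1]$ and powers of two $a,b$, put

$$\Delta_{a,b}(w)=\sqrt{b/a}\,\big[(T_b*w)(-a)-(T_b*w)(a)\big].$$

For periodic $w$, (6.4) gives $\langle\Psi_b^{\mathsf T}w,1_{[-a,a)}\rangle=\gamma\sqrt a\,\Delta_{a,b}(w)$. The next lemma, proved in Appendix A.1, says that the free fine scales cannot cancel the signs that a spike forces at the coarse scales.

**Lemma 6.3.** *Let $b=2^ia$. If $i\ge0$, assume that $w=1$ on $(-b,0]$ and $w=-1$ on $(0,b]$. Then $\Delta_{a,b}(w)\ge\kappa_i$, where*

$$\kappa_i=-2\cdot2^{i/2}\ \ (i<0),\qquad\kappa_i=4\big(2^{-i/2}-2^{-3i/2}\big)\ \ (i\ge0).$$

*Moreover, $\sum_{i\in\mathbb Z}\kappa_i>2$.*

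We show that, for large $K$,

$$\begin{aligned}|\langle z,1_{[-a,a)}\rangle|&\gtrsim\sqrt a&&\text{at a spike, for every }z\in\partial f(x),\\ |\langle z,1_{[0,a)}\rangle|&\gtrsim\sqrt a&&\text{at a step, for }z=\Psi^{\mathsf T}\sigma.\end{aligned} \tag{6.10}$$

Write $z=\Psi^{\mathsf T}w$ with $w\in W$, taking $w=\sigma$ at a step. In either inner product, scale $b$ contributes $O(\min\{\sqrt b,a/\sqrt b\})$. The constant row contributes $O(a/\sqrt n)$. Up to an error $O(K^{-1/4}\sqrt a)$, we may thus keep only the scales $a/\sqrt K\le b\le\sqrt Ka$. At each of them we may also change $O(a/K)$ entries of $w_b$. Since $T_b\le1/b$, this costs $O(K^{-3/4}\sqrt a)$ in total.

At a spike, assume $M_1<0$ by symmetry. By (6.6), such changes make $w_b$ satisfy the hypothesis of Lemma 6.3. The inner product is then at least $(2\gamma-O(K^{-1/4}))\sqrt a$.

At a step, assume $M_0>0$. By (6.6), such changes turn $\sigma_b$ into $w_b=1_{(-b,b)}$ on $[-a-b,a+b]$. Scale $b$ then contributes $\gamma\sqrt b\,[1-(T_b*w_b)(a)]\ge0$. For $b=a/2$ this equals $\gamma\sqrt{a/2}$. Fixing $K$ large proves (6.10).

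#### Step 6: The lower bounds

Whenever (6.10) applies, the uncentered Hardy–Littlewood maximal function of $z$ is $\gtrsim a^{-1/2}$ on $[-a,-a/2)$. These intervals are disjoint for distinct isolated pairs. Indeed, for a point in such an interval, the nearest jump is $\min C$, its distance determines $a$, and $C=X\cap[0,a]$. The $\ell^2$-boundedness of the maximal operator gives

$$S_*\gtrsim N_{\rm sp},\qquad S^\sigma\gtrsim N_{\rm sp}+N_{\rm st}.$$

For $0<\nu\lesssim\min\{s\lambda,n\}$ we have $\Gamma_n(\nu)\gtrsim\nu\lambda$. If $Z/s$ exceeds a large constant, then (6.9) and (6.2) yield $\delta\gtrsim Z\lambda$. Otherwise $Z\lambda\lesssim s\lambda$. In the same way, Lemma 6.2 yields $\mathcal M+s\lambda\gtrsim S\lambda$. Applying the bound on $\Gamma_n$ to each $\|H_tx\|_0$ gives $\delta_{\rm onb}\gtrsim S\lambda$.

Finally, Lemma 6.2 and concavity bound both $\mathcal M$ and $\delta_{\rm onb}$ by a multiple of $\Gamma_n(S)\lesssim S\lambda$. ∎

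### 6.3 Proof of Theorem 2.4 (Arbitrary Weights)

Let $p=\log_2P\asymp\log(en/s)$ and $\Sigma=\sum_{1\le b<P}\alpha_b$. The constant coefficient of $x$ is non-zero. So are all coefficients at scales $b\ge P$, because the two halves of each atom contain disjoint non-empty sets of spikes, and such sets have different total heights. At scales $b<P$, the signs around each spike satisfy the hypothesis of Lemma 6.3.

Consider the test vector

$$q_0=5\cdot1_{\{0\}}+\sum_{a<P}a^{-1/2}1_{[-a,a)}.$$

It is supported in $[-P/2,P/2)$, and $\|q_0\|^2\lesssim p$. Let $b<P$, and let $w_b$ extend $\sigma_b$ with values in $[-1,1]$. Then $\langle\Psi_b^{\mathsf T}w_b,1_{\{0\}}\rangle=2\gamma/\sqrt b$. Since $\sum_{i>\log_2b}\kappa_i<10/\sqrt b$, Lemma 6.3 gives

$$\langle\Psi_b^{\mathsf T}w_b,q_0\rangle\ge\frac{10\gamma}{\sqrt b}+\gamma\sum_{i\le\log_2b}\kappa_i\ge2\gamma .$$

Let $q$ be the $P$-periodization of $q_0$ minus its mean. It is orthogonal to $\psi_0$ and to all scales $b\ge P$, and $\|q\|^2\lesssim sp$. Every subgradient $z$ of $\|\Psi^\alpha\cdot\|_1$ at $x$ satisfies $\langle z,q\rangle\ge\gamma s\Sigma$. Hence $S_*\gtrsim s\Sigma^2/p$.

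From (6.4) and $\|\Psi_by\|_1\le(2b)^{-1/2}\|y\|_1$, we get $\|\Psi_bh_{a,k}\|_1\le\min\{a/b,b/a\}^{1/2}$. Thus

$$\|\Psi^\alpha_\Lambda h_{a,k}\|_1\le\beta_a:=\sum_{1\le b<P}\alpha_b\min\{a/b,b/a\}^{1/2},\qquad\sum_a\beta_a\lesssim\Sigma .$$

So some scale $a\le\sqrt P$ has $\beta_a\lesssim\Sigma/p$. It contains $M=n/(2a)\ge s\sqrt P/4$ orthonormal Haar vectors. Lemma 6.1(ii) with $\nu=sp$ gives $\delta\gtrsim\Gamma_M(sp)\gtrsim sp^2$. ∎

### 6.4 Proof of Theorem 2.6 (Images)

Let $D_1,D_2$ be the backward differences. As in (6.4),

$$(\Psi_a^1)^{\mathsf T}w=\tfrac14D_1^{\mathsf T}U_aw,\qquad(U_aw)(t)=\frac1{2a}\sum_kT_a(t_1-k_1)\,1_{[-a,a)}(t_2-k_2)\,w(k). \tag{6.11}$$

The operator $U_a$ is a convolution with a probability kernel. A symmetric formula holds for $\Psi_a^2$.

#### Step 1: Reduction to subgradient estimates

In any shifted grid, the edge curves meet $O(N/a)$ dyadic squares of side $2a$. So $\|H_tx\|_0\lesssim N$ for all $t$. This gives $S\lesssim N$, $\delta_{\rm onb}\asymp S\log n$, and $\delta\le\mathcal M+1\lesssim N\log N$. By Lemma 6.2 and $S\ge S^\sigma$, the statements on $\mathcal M$ and $\delta_{\rm onb}$ follow once $S^\sigma\gtrsim N$ is known.

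#### Step 2: Oblique edges

Shrink $V_2$ so that $\zeta$ remains non-constant and its graph stays away from the vertical sides of the rectangle. Put $j(t_2)=\lceil N\zeta(t_2/N)\rceil$. Inside the rectangle,

$$\langle\psi^3_{1,t},x\rangle=\tfrac18(D_1D_2x)_t=\tfrac{c_1}8\big(1_{\{j(t_2)\}}-1_{\{j(t_2-1)\}}\big)(t_1).$$

The increments of $j$ are bounded, and its total variation is $\gtrsim N$. Hence there is an integer $1\le r\lesssim1$ such that $|j(t_2)-j(t_2-1)|=r$ in $\gtrsim N$ rows.

Let $x'$ be the translate of $x$ by $(r,0)$. Then $f(x')=f(x)$ and $\|x-x'\|^2\lesssim N$. In each of these rows, a coefficient of size $|c_1|/8$ cancels in $x+x'$. Every $z\in\partial f(x)$ therefore satisfies

$$\tfrac12\langle z,x-x'\rangle\ge f(x)-f\big(\tfrac{x+x'}2\big)\gtrsim N .$$

Thus $S^\sigma\ge S_*\gtrsim N$, and (6.2) completes case (b).

#### Step 3: The lower bounds for block images

After a translation, a sign change, and an exchange of coordinates if needed, $x_t=c_0+c_11_{\{t_1\ge0\}}$ for $|t|_\infty\le4\varepsilon N$. Here $c_1,\varepsilon>0$ depend only on $F$. Each scale $a\le\varepsilon N$ contributes $\gtrsim N$ to $f(x)$. As $\|x\|\lesssim N$, this gives $S_*\gtrsim J^2$.

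For an interval $I\subset[-\varepsilon N,\varepsilon N]$, let $e_I=(1_{\{-1\}}-1_{\{0\}})\otimes1_I$. We bound the contributions to $\langle\Psi^{\mathsf T}w,e_I\rangle$ for $w\in W$.

- For $a\le\varepsilon N$, put $u=U_aw_a^1$. Then $|u|\le1$ and $u(0,t_2)=1$ for $t_2\in I$. The block $\Psi_a^1$ contributes $\frac14\sum_{t_2\in I}[u(-1,t_2)-2+u(1,t_2)]\le0$.
- For the $O(1)$ larger scales, $\|\Psi^1_ae_I\|_1\le|I|/a\lesssim1$.
- For $i=2,3$, the tensor structure gives $\|\Psi_a^ie_I\|_1\le(2a)^{-3}\cdot4\cdot2a^2=1/a$.
- The constant row contributes zero.

So $f'(x;e_I)\lesssim1$. Take $M\asymp N/b$ disjoint intervals of length $b=\lceil\sqrt N/J\rceil$ and normalize the vectors $e_I$. Lemma 6.1(i) applies with $\beta\asymp b^{-1/2}$ and $\nu=bJ^2\asymp M$. It gives $\delta\gtrsim\sqrt N\,J$.

For $w=\sigma$, the block $\Psi^1_1$ contributes exactly $-|I|/2$. Taking $|I|\asymp N$ shows that $S^\sigma\gtrsim N$.

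#### Step 4: A dual vector for block images

There is a set $X\subset\mathbb Z_N$ of $O(1)$ points such that $D_ix$ is supported in $\{t:t_i\in X\}$. Decreasing $\varepsilon$, we may assume that these points are at least $4\varepsilon N$ apart.

For $a\le\varepsilon N$ and fixed $k_2$, the sign $\sigma_a^1(\cdot,k_2)$ is constant on each window $\{k_1:|k_1-t|<a\}$ with $t\in X$, and it vanishes elsewhere. Let $\eta_a^1$ interpolate linearly between these windows, and define $\eta_a^2$ symmetrically. Then $|D_i\eta_a^i|\lesssim1/N$ pointwise. In all other blocks put $\eta=\sigma$, which there has $O(a^2)$ non-zero entries. Then $\eta\in W$. By (6.11) and (6.3), each block contributes a vector of norm $O(1)$ to $\Psi^{\mathsf T}\eta$.

Set $\tau^2=\sqrt N/J$ and $\rho_i(k)=\operatorname{dist}(k_i,X)$. For a constant $C_0$ chosen below, let

$$\theta^i=\frac\tau2\cdot\frac{\rho_i}{1+\rho_1+\rho_2}+\frac{C_0}\tau\rho_i^{1/4},\qquad i=1,2 .$$

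For large $N$ we have $\theta^i\le\tau$. Moreover, $\theta^i$ vanishes on the support of $\sigma_1^i$, and

$$|D_i\theta^i|\lesssim\frac{\tau}{1+\rho_1+\rho_2}+\frac{(1+\rho_i)^{-3/4}}\tau,\qquad\text{so}\qquad\|D_i\theta^i\|^2\lesssim\tau^2J+\frac N{\tau^2}.$$

Let $\omega=\tau\eta$, except that $\omega_1^i=(\tau-\theta^i)\eta_1^i$ for $i=1,2$. Then $\omega\in\tau W$ and $\|\Psi^{\mathsf T}\omega\|^2\lesssim\tau^2J^2+N/\tau^2$.

At the finest scale, $4(\psi_{1,k}^i+\psi_{1,k}^3)=D_i^{\mathsf T}1_{\{k\}}$ for $i=1,2$. Suppose that $|u^i|\le\theta^i/8$ pointwise. Adding $4u^1$, $4u^2$, and $4(u^1+u^2)$ to the three finest blocks of $\omega$ keeps it in $\tau W$. For the third block, note that $\sigma_1^3$ is supported in $X\times X$, where both $u^i$ vanish. By (6.1),

$$\delta\lesssim\tau^2J^2+\frac N{\tau^2}+\mathbb E\min_{|u^i|\le\theta^i/8}\|g-D_1^{\mathsf T}u^1-D_2^{\mathsf T}u^2\|^2. \tag{6.12}$$

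#### Step 5: Absorbing the Gaussian vector

The following lemma is proved in Appendix A.2.

**Lemma 6.4.** *Let $B$ be a $p\times q$ box, where $p\le q$ are powers of two. There are random $u^1,u^2$ supported in $B$, with $u^1=0$ if $p=1$, such that*

$$\mathbb E\|g1_B-D_1^{\mathsf T}u^1-D_2^{\mathsf T}u^2\|^2\le C_1,\qquad|u^1|\le C_1p^{1/8}\sqrt{p/q},\qquad|u^2|\le C_1p^{1/8}\sqrt{q/p},$$

*where $C_1$ is a numerical constant.*

Partition $\mathbb Z_N^2$ into the maximal dyadic squares $Q$ whose side $\ell$ satisfies $\ell=1$ or $2\ell\le\min_Q\max\{\rho_1,\rho_2\}$. Maximality gives $\rho_1,\rho_2\le6\ell$ on $Q$, so there are $O(1)$ squares of each size. On the squares with $\ell=1$, put $u^i=0$. On every other square, one of $\rho_1,\rho_2$ is at least $\ell$ throughout. By symmetry suppose that it is $\rho_2$, so that $\theta^2\ge\tau/26$ on $Q$.

Partition the first side of $Q$ into the maximal dyadic subintervals whose length $p$ is one or at most their distance to $X$. There are $O(1)$ of each length. On a resulting $p\times\ell$ strip with $p\ge2$,

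$$\theta^1\ge\frac{\tau p}{26\ell}+\frac{C_0p^{1/4}}\tau\ge\frac{\sqrt{C_0}}3\,p^{1/8}\sqrt{p/\ell}. \tag{6.13}$$

Let $c=(208C_1)^{-2}$, and let $b_p$ be the largest power of two not exceeding $c\tau^2p^{-1/4}$. For large $N$ we have $b_p\ge1$. Cut the strip into boxes of length $q=\min\{pb_p,\ell\}$ and apply Lemma 6.4 to each.

We obtain $|u^2|\le\tau/208\le\theta^2/8$. If $q=pb_p$, then $|u^1|\le C_1\sqrt{2/c}\,p^{1/4}/\tau$. If $q=\ell$, then $|u^1|\le C_1p^{1/8}\sqrt{p/\ell}$. In both cases, (6.13) gives $|u^1|\le\theta^1/8$ once $C_0$ is a sufficiently large numerical constant.

Each box adds $O(1)$ to the expectation in (6.12). Summing over dyadic $p\le\ell$, the number of boxes is

$$\lesssim\sum_{\ell}\sum_{p\le\ell}\Big(1+\frac{\ell}{\tau^2p^{3/4}}\Big)\lesssim J^2+\frac N{\tau^2}.$$

Hence $\delta\lesssim\tau^2J^2+N/\tau^2\asymp\sqrt N\,J$. ∎

### 6.5 Proofs of Corollaries 3.1 and 3.2

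*Proof of Corollary 3.1.* (1) The scales $a\ge n/s$ contribute $O(s)$ to $Z$. A conflict at $(a,k)$ requires a whole gap inside $[k-3a,k+3a]$. A gap of length $G$ lies in at most $6a$ such windows, and only if $a\ge G/6$. So $Z\lesssim s(1+I)$.

Let $R_t$ be the distance from the jump $t$ to the nearest other jump. If $2a\le R_t$, then $2a-1$ coefficients at scale $a$ see only this jump and are non-zero. Hence

$$S\ge\tfrac12\sum_t\lfloor\log_2R_t\rfloor\ge\tfrac s2(\lambda-2-2I).$$

Both claims now follow from Theorem 2.3.

(2) The length $G$ of a uniformly chosen gap satisfies $\mathbb P(G\le u)\le us/n$. Integrating gives $\mathbb E I\le1$.

(3) Choose a scale $a\asymp n/s$ with $a=1$ or $2a\le n/(2s)$. By (6.4), $f(x)\ge\gamma s\sqrt a$, so $S_*\ge f(x)^2/n\gtrsim s$. Now combine (6.2) with part (1). ∎

*Proof of Corollary 3.2.* The square has side $\lceil N/3\rceil$. Three times this number is $N+1$ or $N+2$, so the side is not divisible by four. In every shift, one vertical edge therefore passes through the interior of $\gtrsim N$ dyadic $4\times4$ squares. Each of those away from the corners carries a non-zero coefficient. Thus $\|H_tx\|_0\asymp N$ for all $t$, which gives the second claim. The first is Theorem 2.6(a). ∎

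## A Proofs of Auxiliary Results

### A.1 Proof of Lemma 6.3

For $i<0$, use $|T_b*w|\le1$. For $i\ge0$, let $r=a/b$ and $V(j)=T_b(j-a)-T_b(j+a)$. This function is odd and non-negative for $j>0$. Direct summation gives

$$\sum_j|V(j)|=2\sum_{-a<t\le a}T_b(t)=4r-2r^2,\qquad\sum_{j\notin(-b,b]}|V(j)|=\frac{a(a-1)+a(a+1)}{2b^2}=r^2 .$$

On $(-b,b]$ we have $-wV=|V|$. Therefore

$$\Delta_{a,b}(w)=-r^{-1/2}\sum_jw(j)V(j)\ge r^{-1/2}(4r-4r^2)=\kappa_i .$$

Finally, $\sum_i\kappa_i=\frac2{\sqrt2-1}-\frac4{2\sqrt2-1}>2.6$. ∎

### A.2 Proof of Lemma 6.4

Halve $B$ alternately in the two directions for $2\log_2p$ generations. Then halve only in the second direction until single pixels remain. Generation $j\ge0$ consists of $2^j$ boxes of size $p_j\times q_j$. Each box that is split carries the normalized difference of the indicators of its halves. Together with the normalized constant, these functions form an orthonormal basis on $B$.

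A function belonging to a split in direction $i$ equals $D_i^{\mathsf T}$ applied to a tent supported in its box. The tent has height $\frac12\sqrt{p_j/q_j}$ for $i=1$ and $\frac12\sqrt{q_j/p_j}$ for $i=2$.

Expand $g1_B$ in this basis, discard the constant term, and clip the coefficients of generation $j$ at $\sqrt{2j}$. Let $u^1,u^2$ be the corresponding sums of tents. The expected squared error is at most $1+\sum_j2^je^{-j}=O(1)$.

During the first $2\log_2p$ generations, $q_j/p_j$ is within a factor two of $q/p$. Afterwards only $u^2$ receives terms, and their tent heights decay geometrically. Hence $|u^1|\lesssim\log^{3/2}(2p)\sqrt{p/q}$ and $|u^2|\lesssim\log^{3/2}(2p)\sqrt{q/p}$. The claim follows from $\log^{3/2}(2p)\lesssim p^{1/8}$. ∎

## References

- [ALMT14] D. Amelunxen, M. Lotz, M. B. McCoy, J. A. Tropp. Living on the edge: phase transitions in convex programs with random data. *Inf. Inference* 3 (2014).
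- [CX15] J.-F. Cai, W. Xu. Guarantees of total variation minimization for signal recovery. *Inf. Inference* 4 (2015).
- [CENR11] E. J. Candès, Y. C. Eldar, D. Needell, P. Randall. Compressed sensing with coherent and redundant dictionaries. *Appl. Comput. Harmon. Anal.* 31 (2011).
- [CRT06] E. J. Candès, J. Romberg, T. Tao. Robust uncertainty principles: exact signal reconstruction from highly incomplete frequency information. *IEEE Trans. Inf. Theory* 52 (2006).
- [CG21] S. Chatterjee, S. Goswami. New risk bounds for 2D total variation denoising. *IEEE Trans. Inf. Theory* 67 (2021). arXiv:1902.01215.
- [CD95] R. R. Coifman, D. L. Donoho. Translation-invariant de-noising. In *Wavelets and Statistics*, Springer, 1995.
- [DHL17] A. S. Dalalyan, M. Hebiri, J. Lederer. On the prediction performance of the Lasso. *Bernoulli* 23 (2017).
- [Don06] D. L. Donoho. Compressed sensing. *IEEE Trans. Inf. Theory* 52 (2006).
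- [GKM21] M. Genzel, G. Kutyniok, M. März. ℓ¹-analysis minimization and generalized (co-)sparsity: when does recovery succeed? *Appl. Comput. Harmon. Anal.* 52 (2021). arXiv:1710.04952.
- [GMS22] M. Genzel, M. März, R. Seidel. Compressed sensing with 1D total variation: breaking sample complexity barriers via non-uniform recovery. *Inf. Inference* 11 (2022). arXiv:2001.09952.
- [GLCS20] A. Guntuboyina, D. Lieu, S. Chatterjee, B. Sen. Adaptive risk bounds in univariate total variation denoising and trend filtering. *Ann. Statist.* 48 (2020).
- [KR15] M. Kabanava, H. Rauhut. Analysis ℓ₁-recovery with frames and Gaussian measurements. *Acta Appl. Math.* 140 (2015).
- [KBU12] U. Kamilov, E. Bostan, M. Unser. Wavelet shrinkage with consistent cycle spinning generalizes total variation denoising. *IEEE Signal Process. Lett.* 19 (2012).
- [OH12] S. Oymak, B. Hassibi. Recovering jointly sparse signals via joint basis pursuit. arXiv:1202.3531.
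- [OJFEH15] S. Oymak, A. Jalali, M. Fazel, Y. C. Eldar, B. Hassibi. Simultaneously structured models with application to sparse and low-rank matrices. *IEEE Trans. Inf. Theory* 61 (2015).
- [VPDF13] S. Vaiter, G. Peyré, C. Dossal, J. Fadili. Robust sparse analysis regularization. *IEEE Trans. Inf. Theory* 59 (2013).
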